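\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\lin}{\ell_{\mathrm{lin}}}
\newcommand{\hyp}{{}^*\R}
\newcommand{\No}{\mathbf{No}(\omega_1)}
\newcommand{\bnd}{\mathfrak b}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\spn}{span}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On non-Archimedean multipliers and duality gaps in semi-infinite linear programming}
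\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basu, Martin and Ryan proved that the algebraic Lagrangian dual of a semi-infinite linear program posed in $\R^\N$ is no stronger than its finite support dual. We determine how far this persists when the multipliers take values in an ordered field $K\supseteq\R$. There is no middle ground: either the $K$-valued dual in $\R^\N$ always has the value of the finite support dual, or it closes the duality gap of every feasible program. Likewise, if $K$ improves on real multipliers for one program with finitely many variables in a uniformly complete vector lattice, such as $c$, $\ell_p$ or $C[0,1]$, then it closes the gap of every feasible program with finitely many variables in a normed space with a closed cone. A field that yields such an improvement must contain a copy of every totally ordered real vector space of dimension at most $\aleph_1$. Hence Puiseux series, and Hahn series with real exponents, gain nothing in these lattices. The hyperreals close all of these gaps, and under the continuum hypothesis the lower bound is exact. For the field of surreal numbers of countable birthday, the dual value of an explicit two-variable program is independent of ZFC.
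\end{abstract}

\end{frontmatter}

\section{Introduction}

We first fix notation and recall the dual programs under study. All vector spaces and linear maps are over $\R$, and $\N=\{1,2,\dots\}$. Let $Y$ be a vector space ordered by a pointed convex cone $P$, so that $y\ge y'$ means $y-y'\in P$. Given $a^1,\dots,a^n,b\in Y$ and $\phi\in\R^n$, put $A(x)=\sum_{k=1}^n x_ka^k$ and consider
\begin{align*}\label{eq:P}
\begin{array}{rl}
\inf_{x\in\R^n} & \phi^\top x\\
\textrm{s.t.} & A(x)\ge b.
\end{array}\tag{\text{ConLP}}
\end{align*}
We say that this program is \emph{posed in} the \emph{constraint space} $Y$. Except in Example~\ref{ex:infinite}, every program in this paper has finitely many variables. A linear map between ordered spaces is \emph{positive} if it sends nonnegative elements to nonnegative elements. The set of positive linear functionals on $Y$ is denoted by $P'$; no continuity is required. The \emph{algebraic Lagrangian dual} of \eqref{eq:P} is
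\begin{align*}\label{eq:DR}
\begin{array}{rl}
\sup & \psi(b)\\
\textrm{s.t.} & \psi(a^k)=\phi_k,\quad k=1,\dots,n\\
& \psi\in P'.
\end{array}\tag{\text{D($\R$)}}
\end{align*}
We write $v(*)$ for the value of a program $(*)$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

\paragraph{Semi-infinite linear programs}
If $Y=\R^I$ with the coordinatewise order, then \eqref{eq:P} has one scalar inequality for each $i\in I$. Restricting \eqref{eq:DR} to the functionals $\psi(y)=\sum_i u(i)y(i)$, where $u\ge0$ lies in the space $\R^{(I)}$ of finitely supported vectors, gives the \emph{finite support dual} (FDSILP). Answering a question of Anderson and Nash \cite{anderson-nash}, Basu, Martin and Ryan \cite[Lemma~2.1 and Theorem~2.4]{bmr} proved that every positive linear functional on $\R^\N$ is of this form. Consequently
\begin{equation}\label{eq:bmr}
v(\ref{eq:DR})=v(\text{FDSILP})\qquad\text{when } Y=\R^\N.
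\end{equation}
They also showed that the limit functional on the space $c$ of convergent sequences can close a duality gap, and that it has a positive extension to $\ell_\infty$ but not to $\R^\N$ \cite[Section~3]{bmr}.

Both negative results in \cite{bmr} end with the same contradiction: a functional is forced to take a value larger than every integer. This suggests keeping the constraint space and admitting such values.

\paragraph{Multipliers in an ordered field}
Throughout, $K$ is a totally ordered field that contains $\R$. An element of $K$ is \emph{finite} if it lies between two real numbers, and \emph{infinite} otherwise. Each finite $z$ differs by an infinitesimal from a unique real number $\st z$, its \emph{standard part}. The map $\st$ preserves sums, products and the relation $\le$. The \emph{$K$-valued dual} of \eqref{eq:P} is
\begin{align*}\label{eq:DK}
\begin{array}{rl}
\sup & r\\
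\textrm{s.t.} & T(b)\ge r,\quad r\in\R\\
& T(a^k)=\phi_k,\quad k=1,\dots,n\\
& T:Y\to K \text{ positive and linear}.
\end{array}\tag{\text{D($K$)}}
\end{align*}
The data and the primal variables remain real. If $x$ and $(T,r)$ are feasible, then $r\le T(b)\le T(A(x))=\phi^\top x$. Therefore
\[
v(\ref{eq:DR})\le v(\ref{eq:DK})\le v(\ref{eq:P}).
\]
We say that $K$ \emph{improves} the dual if the first inequality is strict. We say that $K$ \emph{closes the gap} if the second is an equality and $v(\ref{eq:DK})$ is attained whenever it is finite.

\begin{question}\label{q1}
For which fields $K$ does \eqref{eq:bmr} remain true with \eqref{eq:DK} in place of \eqref{eq:DR}? How large must $K$ be if it is to close a gap in $\R^\N$?
\end{question}

There are two reasons to expect that a small field would suffice. First, the representation lemma behind \eqref{eq:bmr} already fails for Laurent series in a positive infinitesimal $t$: the map $y\mapsto\sum_i y(i)t^i$ is positive and has infinite support. Second, in spaces of polynomial sequences the field $\R(t)$ does close gaps that real multipliers leave open (Example~\ref{ex:poly}).

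Since \cite{bmr} shows that the choice of $Y$ matters, we also ask whether the answer is peculiar to $\R^\N$.

\begin{question}\label{q2}
Which fields improve the dual in $c$, $\ell_p$, $\ell_\infty$ or $C[0,1]$? Can a field improve the dual of some programs in these spaces and still leave other gaps open?
\end{question}

The earlier results closest to ours concern $K=\R$. Besides \cite{bmr}, there is \cite[Theorem~4.1]{bmr2}, which shows that a feasible and bounded semi-infinite program has no gap once $Y$ is shrunk to the span of its data. Duffin \cite{duffin} removes the gap by passing to sequences of approximately feasible dual solutions, and Lemma~\ref{lem:duffin} below is a form of his theorem. Non-Archimedean scalars appear in semi-infinite programming in the work of Jeroslow and Kortanek \cite{jk} and in Kortanek's perfect duality \cite{kortanek}, where they enter the primal variables. Kortanek and Strojwas \cite{ks} study constraint sets over ordered fields, and Bartl \cite{bartl} treats finitely many constraints with multipliers in a totally ordered vector space. We know of no earlier lower bound on the field in which the multipliers take their values.

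Theorem~\ref{thm:RN} answers the first part of Question~\ref{q1}. Identity \eqref{eq:bmr} survives exactly when the limit functional has no positive $K$-valued extension to $\R^\N$. Otherwise $K$ closes the gap of every feasible program in $\R^\N$. Theorem~\ref{thm:lattice} gives a similar alternative for Question~\ref{q2}. One improvement in a uniformly complete vector lattice forces $K$ to close the gap of every feasible program in every normed space with a closed cone.

Section~\ref{s:size} contains the lower bound. A field that improves the dual in such a lattice contains a copy of every totally ordered vector space of dimension at most $\aleph_1$ (Theorem~\ref{thm:lower}). This rules out Puiseux series, Hahn series with real exponents, and lexicographic multipliers of finite length. These results are proved in ZFC. Under the continuum hypothesis (CH) the bound is exact: the fields in question are those that contain the hyperreals as an ordered vector space (Theorem~\ref{thm:sharp}). Example~\ref{ex:surreal} gives a specific field and program for which ZFC does not decide the dual value. Section~\ref{s:hyp} shows that the assumptions on $Y$ and on the number of variables cannot be dropped.

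\section{Main result}

Let $\one$ be the all ones sequence, let $e^i$ be the $i$th unit sequence, and let $\iota=(1,2,3,\dots)$. Define
\[
\lin=\Big\{y\in\R^\N:\ \sup_i |y(i)|/i<\infty\Big\}.
\]
Let $Z$ be a subspace with $c\subseteq Z\subseteq\R^\N$. We say that \emph{$K$ has a limit on $Z$} if there is a positive linear map $L:Z\to K$ with $L(y)=\lim_i y(i)$ for all $y\in c$. In this language, \cite[Section~3]{bmr} shows that $\R$ has a limit on $\ell_\infty$ and none on $\R^\N$. A field with a limit on $\R^\N$ has one on $\lin$, by restriction.

\begin{lemma}\label{lem:proj}
\begin{enumerate}[(i)]
\item There are positive linear maps $\pi,\sigma:K\to K$ such that $\pi(z)=\st z$ for all finite $z$, and the kernel of $\sigma$ is the set of finite elements.
\item If a positive linear map $S:Z\to K$ vanishes on $\R^{(\N)}$ and $S(\one)\neq0$, then $K$ has a limit on $Z$.
\end{enumerate}
\end{lemma}

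\begin{proof}
(i) The finite elements form a subspace $O$ of $K$. Choose a subspace $H$ with $K=O\oplus H$. For $z\in O$ and $h\in H$, put $\pi(z+h)=\st z+h$ and $\sigma(z+h)=h$. If $h\ne0$, then $h$ is infinite, so $z+h$, $\st z+h$ and $h$ all have the same sign. If $h=0$ and $z\ge 0$, then $\st z\ge0$. Hence both maps are positive.

(ii) After dividing by $S(\one)>0$, we may assume $S(\one)=1$. Let $y\in c$ have limit $\lambda$, and let $\epsilon>0$ be real. There is $f\in\R^{(\N)}$ with $|y-\lambda\one|\le\epsilon\one+f$, so $|S(y)-\lambda|\le\epsilon$. Thus $\st S(y)=\lambda$, and $L=\pi\circ S$ has the required property.
\end{proof}

\begin{remark}
Nothing changes if \eqref{eq:DK} is relaxed to allow infinitesimal errors in the equations $T(a^k)=\phi_k$. Composing with $\pi$ removes the errors and preserves the inequality $T(b)\ge r$.
\end{remark}

We need some standard facts about vector lattices; see \cite[Chapter~1]{ab} and \cite[Chapter~1]{mn}. For $g\in P$, let $Y_g$ be the set of $y\in Y$ with $|y|\le Mg$ for some real $M\ge 0$, and let $\|y\|_g$ be the infimum of these $M$. If $Y$ is Archimedean, then $\|\cdot\|_g$ is a norm on $Y_g$ and the cone $P\cap Y_g$ is closed. An Archimedean vector lattice is \emph{uniformly complete} if every $Y_g$ is complete. Examples are $\R^I$, its solid subspaces, and all Banach lattices.

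Given a positive linear functional $\rho$ on $Y_g$, put
\begin{equation}\label{eq:trunc}
\hat\rho(w)=\sup_{M>0}\rho(w\wedge Mg),\qquad w\in P.
\end{equation}
The function $\hat\rho$ is positively homogeneous. It is also additive, because
\[
(w+w')\wedge Mg\ \le\ (w\wedge Mg)+(w'\wedge Mg)\ \le\ (w+w')\wedge 2Mg.
\]
Therefore, if $\hat\rho$ is finite on $P$, it extends to an element of $P'$ that agrees with $\rho$ on $Y_g$.

The next lemma takes the place of \cite[Lemma~2.1]{bmr}. It does not describe the $K$-valued multipliers. It says that real multipliers reproduce them on any finite amount of data. The first step of the proof adapts the summation argument of that lemma.

\begin{lemma}\label{lem:key}
Assume one of the following:
\begin{enumerate}[(H1)]
\item $Y$ is a uniformly complete vector lattice and $K$ has no limit on $\lin$;
\item $Y=\R^\N$ and $K$ has no limit on $\R^\N$.
\end{enumerate}
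Let $T:Y\to K$ be positive and linear, and let $U$ be a finite-dimensional subspace of $Y$ on which $T$ takes only finite values. Then there is $\psi\in P'$ with $\psi(u)=\st T(u)$ for all $u\in U$.
\end{lemma}

\begin{proof}
We first show that $T$ has a real leading term at every scale.

\begin{claim}\label{claim:leading}
If $g\in P$ and $T(g)>0$, then there is $\psi_g\in P'$ such that $\psi_g(y)=\st\big(T(y)/T(g)\big)$ for all $y\in Y_g$.
\end{claim}

\begin{proof}
Let $T_g=T/T(g)$. This map is finite on $Y_g$, so $\rho=\st\circ\, T_g$ is a positive linear functional on $Y_g$. It suffices to show that the function $\hat\rho$ in \eqref{eq:trunc} is finite.

Suppose that $\hat\rho(w)=\infty$ for some $w\in P$. Then $M\mapsto\rho(w\wedge Mg)$ is real valued, nondecreasing and unbounded. We can therefore choose $0=M_0<M_1<M_2<\cdots$ so that the elements
\[
d_i=(w\wedge M_ig)-(w\wedge M_{i-1}g),\qquad i\in\N,
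\]
satisfy $\rho(d_i)>i^2$. Each $d_i$ lies in $P\cap Y_g$, so $T_g(d_i)$ is finite and larger than $i^2$. Moreover $d_1+\dots+d_m\le w$ for every $m$.

Let $Z=\lin$ under (H1) and $Z=\R^\N$ under (H2). We define $\Lambda:Z\to Y$ by
\[
\Lambda(y)=\sum_{i=1}^\infty\frac{y(i)}{i^2}\,d_i .
\]
Under (H1) the series converges in $Y_w$. Indeed, if $|y|\le C\iota$, then
\[
\Big|\sum_{i=m}^{m'}\frac{y(i)}{i^2}\,d_i\Big|\le\frac Cm\sum_{i=m}^{m'}d_i\le\frac Cm\,w .
\]
Under (H2) the series has finitely many nonzero terms in each coordinate $j$. Indeed, if $g(j)=0$, then $d_i(j)=0$ for all $i$. If $g(j)>0$, then $d_i(j)=0$ as soon as $M_{i-1}g(j)\ge w(j)$, and $M_i\to\infty$ because $M_i\ge\rho(d_i)>i^2$. In both cases $\Lambda$ is linear and positive.

The element $T_g(\Lambda(e^i))=T_g(d_i)/i^2$ is finite for every $i$. On the other hand,
\[
T_g(\Lambda(\one))\ge\sum_{i=1}^m T_g(d_i)/i^2\ge m\qquad\text{for all }m\in\N,
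\]
so $T_g(\Lambda(\one))$ is infinite. Hence $S=\sigma\circ T_g\circ\Lambda$ is positive, vanishes on $\R^{(\N)}$, and has $S(\one)\ne0$. By Lemma~\ref{lem:proj}(ii), $K$ has a limit on $Z$, contrary to assumption.
\end{proof}

We now use induction on $\dim U$. If $U=\{0\}$, take $\psi=0$. Otherwise let $u_1,\dots,u_d$ be a basis of $U$ and put $g=|u_1|+\dots+|u_d|$, so that $U\subseteq Y_g$. If $T(g)=0$, then $T$ vanishes on $U$ and $\psi=0$ works. If $T(g)$ is positive and finite, then $\psi=(\st T(g))\,\psi_g$ works.

It remains to treat the case where $T(g)$ is infinite. Since $T$ is finite on $U$, the functional $\psi_g$ then vanishes on $U$. Define the subspace
\[
U_1=\{u\in U:\ \psi_g(|u|)=0\}.
\]
It is a proper subspace of $U$, because $\sum_j\psi_g(|u_j|)=\psi_g(g)=1$.

\begin{claim}\label{claim:annihilator}
Every linear functional on $U$ that vanishes on $U_1$ is the restriction of an element of $P'$.
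\end{claim}

\begin{proof}
Let $\mathcal F$ be the convex cone of all $\chi\in P'$ such that $M\psi_g-\chi\in P'$ for some $M>0$. Let $F$ be the set of their restrictions to $U$. For such $\chi$ and $M$, the functional $M\psi_g-\chi$ also lies in $\mathcal F$, and it equals $-\chi$ on $U$. Hence $F$ is a linear subspace of the dual of $U$.

Take $u\in U\setminus U_1$. From $\psi_g(u)=0$ and $\psi_g(|u|)>0$ we get $\psi_g(u^+)>0$. By the discussion of \eqref{eq:trunc}, the formula
\[
\chi(w)=\sup_{M>0}\psi_g(w\wedge Mu^+)\le\psi_g(w),\qquad w\in P,
\]
defines an element $\chi$ of $\mathcal F$. We have $\chi(u^+)=\psi_g(u^+)$. Also $\chi(u^-)=0$, since $u^-\wedge Mu^+=0$. Thus $\chi(u)>0$.

It follows that every common zero of $F$ lies in $U_1$. As $U$ is finite dimensional and $F$ is a subspace, $F$ contains every functional that vanishes on $U_1$.
\end{proof}

By induction there is $\psi_1\in P'$ that agrees with $\st\circ\, T$ on $U_1$. By Claim~\ref{claim:annihilator}, there is $\psi_2\in P'$ that agrees with $\st\circ\, T-\psi_1$ on $U$. Take $\psi=\psi_1+\psi_2$.
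\end{proof}

\begin{corollary}\label{cor:equal}
Under (H1) or (H2), every program posed in $Y$ satisfies $v(\ref{eq:DK})=v(\ref{eq:DR})$.
\end{corollary}

\begin{proof}
Let $(T,r)$ be feasible for \eqref{eq:DK} and let $U=\spn(a^1,\dots,a^n,b)$. We show that $v(\ref{eq:DR})\ge r$. If $T(b)$ is finite, Lemma~\ref{lem:key} gives a feasible $\psi$ with $\psi(b)=\st T(b)\ge r$.

Otherwise $T(b)$ is positive and infinite. Applying the lemma to $T$ on $\spn(a^1,\dots,a^n)$ gives a feasible $\psi_0$. Applying it to $T/T(b)$ on $U$ gives $\psi_1\in P'$ with $\psi_1(a^k)=0$ for all $k$ and $\psi_1(b)=1$. The feasible functionals $\psi_0+M\psi_1$, $M>0$, show that $v(\ref{eq:DR})=+\infty$.
\end{proof}

For the converse direction we use Duffin's asymptotic duality \cite{duffin}. We include a proof of the version that we need.

\begin{lemma}\label{lem:duffin}
Let $\Psi\subseteq P'$ be a convex cone that contains $0$ and satisfies $P=\{y\in Y:\psi(y)\ge0\text{ for all }\psi\in\Psi\}$. If $v=v(\ref{eq:P})$ is finite, then there are $\psi_1,\psi_2,\ldots\in\Psi$ with $\psi_m(b)\to v$ and $\psi_m(a^k)\to\phi_k$ for all $k$.
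\end{lemma}

\begin{proof}
If not, then $(\phi,v)$ lies outside the closure of the convex cone
\[
\{(\psi(a^1),\dots,\psi(a^n),\psi(b)):\psi\in\Psi\}\subseteq\R^{n+1}.
\]
Separation gives $x\in\R^n$ and $s\in\R$ with $\phi^\top x-sv<0$ and $\psi(A(x)-sb)\ge0$ for all $\psi\in\Psi$. Hence $A(x)-sb\in P$. If $s>0$, then $x/s$ is feasible with cost less than $v$, which is impossible.

Suppose $s\le0$, and let $\bar x$ be feasible. Then
\[
A(x-s\bar x)=(A(x)-sb)-s(A(\bar x)-b)\in P.
\]
So $x-s\bar x$ is a recession direction of the feasible set, and $\phi^\top(x-s\bar x)\ge0$ because $v$ is finite. Letting $\phi^\top\bar x$ tend to $v$ gives $\phi^\top x-sv\ge0$, a contradiction.
\end{proof}

The following variant of \cite[Example~3.5]{bmr} serves as a test program. The factors $2^{-i}$ ensure that its gap stays open in $c$ and $\ell_\infty$ as well as in $\R^\N$.

\begin{example}\label{ex:test}
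Let $c\subseteq Y\subseteq\R^\N$, with the coordinatewise order, and consider
\begin{equation}\label{eq:test}
\begin{array}{rl}
\inf & x_1\\
\textrm{s.t.} & 2^{-i}x_1+2^{-i}i^{-1}x_2\ge0,\quad i\in\N.
\end{array}
\end{equation}
The point $x=0$ is feasible, and every feasible point has $x_1\ge0$. So the primal value is $0$. Suppose that $\psi\in P'$ and $\psi(a^2)=0$. From $0\le e^i\le i2^ia^2$ we get $\psi(e^i)=0$ for all $i$. From $a^1\le e^1+\dots+e^m+2^{-m}\one$ we then get $\psi(a^1)\le2^{-m}\psi(\one)$ for all $m$. Thus $\psi(a^1)\neq1$, and $v(\ref{eq:DR})=-\infty$. \hfill$\triangleleft$
\end{example}

We can now answer the first part of Question~\ref{q1}.

\begin{theorem}\label{thm:RN}
For an ordered field $K\supseteq\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item Some program posed in $\R^\N$ has $v(\ref{eq:DK})>v(\text{FDSILP})$.
\item $K$ has a limit on $\R^\N$.
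\item $K$ closes the gap of every feasible program posed in $\R^I$, for every index set $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (b) fails, then (a) fails by Corollary~\ref{cor:equal} and \eqref{eq:bmr}. Example~\ref{ex:test} shows that (c) implies (a).

Assume (b), let $L$ be a limit on $\R^\N$, and take a feasible program posed in $\R^I$. If its value $v$ is $-\infty$, weak duality gives the conclusion. Otherwise apply Lemma~\ref{lem:duffin} to the cone of positive functionals of finite support, and put $T(y)=L\big((\psi_m(y))_{m\in\N}\big)$. This map is positive and linear. It satisfies $T(a^k)=\phi_k$ and $T(b)=v$, because the corresponding sequences converge to these values.
\end{proof}

The next theorem answers Question~\ref{q2}.

\begin{theorem}\label{thm:lattice}
For an ordered field $K\supseteq\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item $K$ improves the dual of some program posed in some uniformly complete vector lattice.
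\item $K$ has a limit on $\lin$.
\item $K$ closes the gap of every feasible program posed in a normed space $Y$ with a closed cone $P$.
\item $K$ improves the dual of \eqref{eq:test} posed in $\ell_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:equal} shows that (a) implies (b). Example~\ref{ex:test} shows that (c) implies (d), and (d) is a special case of (a).

Assume (b) and let $L$ be a limit on $\lin$. As before, we may assume that the primal value $v$ is finite. Since $P$ is closed, the Hahn--Banach theorem allows us to apply Lemma~\ref{lem:duffin} to the cone of continuous positive functionals. We slow down the resulting sequence so that its norms grow at most linearly. Put $\psi_0=0$ and
\[
m(i)=\max\{m:\ 0\le m\le i,\ \|\psi_m\|\le i\}.
\]
Then $m(i)\to\infty$, and $(\psi_{m(i)}(y))_{i\in\N}\in\lin$ for every $y\in Y$. The map $T(y)=L\big((\psi_{m(i)}(y))_{i\in\N}\big)$ is positive and linear, with $T(a^k)=\phi_k$ and $T(b)=v$. This proves (c).
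\end{proof}

\section{The size of fields that close duality gaps}\label{s:size}

We now show that a field with a limit on $\lin$ is very large. We say that $K$ \emph{contains a copy} of a totally ordered vector space $E$ if there is a strictly increasing linear map $E\to K$. No compatibility with multiplication is required.

For real sequences, write $y\ll z$ if $z(i)-y(i)\to+\infty$. Let $W$ be the subspace of $\lin$ consisting of the sequences with $y(i)/i\to0$. A strict partial order $\prec$ has \emph{countable interpolation} if the following holds: whenever $\mathcal A$ and $\mathcal B$ are countable, possibly empty, sets with $\alpha\prec\beta$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$, some $z$ satisfies $\alpha\prec z\prec\beta$ for all such $\alpha$ and $\beta$.

The next two lemmas are versions of classical arguments, namely the diagonal method of du Bois-Reymond and Hadamard, and Hausdorff's proof that $\eta_1$-sets are universal. See \cite{egh,dw} for their use with ordered groups and fields.

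\begin{lemma}\label{lem:interp}
The order $\ll$ on $W$ has countable interpolation.
\end{lemma}

\begin{proof}
Add the sequences $-\iota/m$ to $\mathcal A$ and the sequences $\iota/m$ to $\mathcal B$, for all $m\in\N$. Since the original sets lie in $W$, we still have $\alpha\ll\beta$ for all pairs. Enumerate the enlarged sets as $(\alpha_k)$ and $(\beta_k)$. Choose $N_1<N_2<\cdots$ such that
\[
\max_{k\le m}\alpha_k(i)+2m\le\min_{k\le m}\beta_k(i)\qquad\text{for all }i\ge N_m.
\]
Put $z(i)=\max_{k\le m}\alpha_k(i)+m$ for $N_m\le i<N_{m+1}$, and $z(i)=0$ for $i<N_1$. Then $\alpha_k\ll z\ll\beta_k$ for all $k$. In particular $-\iota/m\ll z\ll\iota/m$ for all $m$, so $z\in W$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $V$ be a vector space with a strict partial order $\prec$ that is invariant under translations and positive scalings and has countable interpolation. For every totally ordered vector space $E$ of dimension at most $\aleph_1$, there is a linear map $j:E\to V$ such that $x<x'$ implies $j(x)\prec j(x')$.
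\end{lemma}

\begin{proof}
A totally ordered vector space of finite dimension $d$ is isomorphic to $\R^d$ with the lexicographic order \cite{hw}. Every nonempty subset of the latter has a countable cofinal subset. Indeed, if its first coordinates have no maximum, take a sequence whose first coordinates are cofinal among them. Otherwise fix the first coordinate at its maximum and use induction on $d$. By taking countable unions, and by symmetry, every subset of a totally ordered vector space of countable dimension has countable cofinal and coinitial subsets.

Well-order a basis of $E$ in type at most $\omega_1$ and define $j$ by recursion, taking unions at limit stages. At a successor stage, $j$ is already defined on a subspace $E_0$ of countable dimension, and $x\notin E_0$ is the next basis vector. Choose a countable cofinal subset $\mathcal A$ of $\{e\in E_0:e<x\}$ and a countable coinitial subset $\mathcal B$ of $\{e\in E_0:e>x\}$. Let $j(x)$ interpolate between $j(\mathcal A)$ and $j(\mathcal B)$, and extend linearly.

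For $e\in E_0$, we now have $j(e)\prec j(x)$ if $e<x$, and $j(x)\prec j(e)$ if $x<e$. Every positive element of $(E_0+\R x)\setminus E_0$ is a positive multiple of $x-e$ with $e<x$, or of $e-x$ with $x<e$. So the extended map is again strictly increasing.
\end{proof}

Recall that the \emph{bounding number} $\bnd$ is the least cardinality of a family of functions $\N\to\N$ whose members are not all eventually dominated by a single function. It satisfies $\aleph_1\le\bnd\le2^{\aleph_0}$ \cite{blass}.

\begin{theorem}\label{thm:lower}
Suppose that $K$ improves the dual of some program posed in a uniformly complete vector lattice, for example in $\R^\N$. Then
\begin{enumerate}[(i)]
\item $K$ contains a copy of every totally ordered vector space of dimension at most $\aleph_1$;
\item $K$ contains a strictly increasing sequence of length $\bnd$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lattice}, there is a limit $L:\lin\to K$. If $y,z\in W$ and $y\ll z$, then $z-y\ge\one-f$ for some $f\in\R^{(\N)}$, so $L(z)-L(y)\ge1$. Thus $L$ is strictly increasing on $(W,\ll)$. Part (i) follows by composing $L$ with the map given by Lemmas~\ref{lem:interp} and~\ref{lem:embed}.

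For (ii) it suffices to build a $\ll$-increasing sequence $(y_\xi)_{\xi<\bnd}$ in $W$. Let $\xi<\bnd$, and suppose that $y_\eta\in W$ is given for all $\eta<\xi$. Choose $h_\eta:\N\to\N$ such that $y_\eta(i)\le i/m$ whenever $i\ge h_\eta(m)$. There are fewer than $\bnd$ of these functions, so some strictly increasing $h$ eventually dominates each of them. Put $y_\xi(i)=i/m+\sqrt i$ for $h(m)\le i<h(m+1)$, and $y_\xi(i)=0$ for $i<h(1)$. Then $y_\xi\in W$. For each $\eta<\xi$ we have $y_\xi(i)-y_\eta(i)\ge\sqrt i$ for all large $i$.
\end{proof}

For a totally ordered abelian group $\Gamma$, the \emph{Hahn field} $\R((t^\Gamma))$ consists of the formal series $\sum_\gamma r_\gamma t^\gamma$ with real coefficients and well-ordered support. A nonzero series has the sign of the coefficient at its least exponent.

\begin{corollary}\label{cor:hahn}
Let $\R\subseteq K\subseteq\R((t^\Gamma))$, where $\Gamma$ has no strictly decreasing sequence of length $\omega_1$. Then $v(\ref{eq:DK})=v(\ref{eq:DR})$ for every program posed in a uniformly complete vector lattice. In particular, $v(\ref{eq:DK})=v(\text{FDSILP})$ for every program posed in $\R^\N$.
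\end{corollary}

\begin{proof}
Let $E$ have basis $(x_\xi)_{\xi<\omega_1}$, and order it by the sign of the last nonzero coordinate. Then $0<mx_\eta<x_\xi$ whenever $\eta<\xi$ and $m\in\N$. In a copy of $E$ inside $K$, the least exponents of the images of the $x_\xi$ would decrease strictly. So there is no such copy, and Theorem~\ref{thm:lower}(i) applies. The last assertion follows from \eqref{eq:bmr}.
\end{proof}

The corollary applies to every subgroup $\Gamma$ of a lexicographically ordered $\R^d$. It therefore covers rational functions, Laurent series, Puiseux series and the Levi-Civita field. It also covers lexicographic multipliers $(\psi_1,\dots,\psi_d)$, which can be written as $\sum_j\psi_jt^{j-j_0}$ for any choice of the level $j_0$ that carries the objective.

Next we show that the lower bound is attained. Fix a nonprincipal ultrafilter $\mathcal U$ on $\N$, and let $\hyp=\R^\N/\mathcal U$ be the corresponding field of hyperreal numbers.

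\begin{theorem}\label{thm:sharp}
If $K$ contains a copy of $\hyp$, then it satisfies the conditions of Theorems~\ref{thm:RN} and~\ref{thm:lattice}. If CH holds, then the following are equivalent.
\begin{enumerate}[(a)]
\item $K$ improves the dual of some program posed in a uniformly complete vector lattice.
\item $K$ contains a copy of every totally ordered vector space of dimension at most $\aleph_1$.
\item $K$ contains a copy of $\hyp$.
\item $K$ closes the gap of every feasible program posed in $\R^\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compose the quotient map $\R^\N\to\hyp$ with a strictly increasing linear map $\hyp\to K$. The result is positive, vanishes on $\R^{(\N)}$, and is nonzero at $\one$. By Lemma~\ref{lem:proj}(ii), $K$ has a limit on $\R^\N$, and hence on $\lin$. This proves the first assertion and shows that (c) implies (d).

Example~\ref{ex:test} shows that (d) implies (a), and Theorem~\ref{thm:lower} shows that (a) implies (b). Under CH the field $\hyp$ has cardinality $\aleph_1$, so (b) implies (c).
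\end{proof}

In particular, if ZFC is consistent, then it cannot prove Theorem~\ref{thm:lower}(i) with $\aleph_2$ in place of $\aleph_1$. The final example of this section shows that CH cannot simply be deleted from Theorem~\ref{thm:sharp}.

\begin{example}\label{ex:surreal}
Let $K=\No$ be the set of surreal numbers of countable birthday. This is an ordered field that contains $\R$. Its order has countable interpolation, and it has no strictly increasing sequence of length $\omega_2$; see \ref{ap:surreal}. By Lemma~\ref{lem:embed}, $K$ satisfies condition (b) of Theorem~\ref{thm:sharp}.

Pose the program \eqref{eq:test} in $\R^\N$. If CH holds, Theorem~\ref{thm:sharp} shows that $K$ closes its gap. If $\bnd>\aleph_1$, Theorem~\ref{thm:lower}(ii) shows that $K$ does not improve its dual. Therefore
\[
v(\ref{eq:DK})=
\begin{cases}
0 & \text{if CH holds},\\
-\infty & \text{if }\bnd>\aleph_1.
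\end{cases}
\]
If ZFC is consistent, then each of the two hypotheses is consistent with it. For instance, the second follows from Martin's axiom together with the negation of CH \cite{blass}. So ZFC does not decide the value of this dual. By Theorem~\ref{thm:RN}, it also does not decide whether \eqref{eq:bmr} holds for multipliers in $\No$. \hfill$\triangleleft$
\end{example}

\begin{remark}
Under CH the conditions of Theorem~\ref{thm:RN} are equivalent to those of Theorem~\ref{thm:lattice}. We do not know whether this equivalence holds in ZFC, nor whether ZFC proves that a field with a limit on $\R^\N$ contains a copy of some hyperreal field.
\end{remark}

\section{Duality gaps closed by small fields}\label{s:hyp}

Theorem~\ref{thm:lower} assumes that $Y$ is a lattice, that $Y$ is uniformly complete, and that there are finitely many variables. The examples below show that each assumption is needed. Both use subfields of $\R((t^\Q))$, which fail conclusion (i) of that theorem by the proof of Corollary~\ref{cor:hahn}.

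\begin{example}\label{ex:poly}
Consider
\[
\begin{array}{rl}
\inf & x_1\\
\textrm{s.t.} & ix_1+x_2\ge0,\quad i\in\N,
\end{array}
\]
which has value $0$. We pose it in one of two spaces, each with the coordinatewise order. The first is $\spn(\one,\iota,\iota^2)$, which is finite dimensional with a closed cone but is not a lattice. The second is the space of sequences $y$ that agree with a polynomial $p_y$ for all large $i$. This is an Archimedean vector lattice, but it is not uniformly complete.

In either space, a feasible $\psi$ for \eqref{eq:DR} would satisfy $\psi(\iota)=1$ and $\psi(\one)=0$. Then $0\le\psi((\iota-M\one)^2)=\psi(\iota^2)-2M$ for every $M$, which is impossible. So $v(\ref{eq:DR})=-\infty$.

Now let $K=\R(t)$ and $T(y)=\pi\big(t\,p_y(1/t)\big)$. If $y\ge0$, then $p_y$ is zero or has a positive leading coefficient, so $T$ is positive. Moreover $T(\iota)=\pi(1)=1$ and $T(\one)=\pi(t)=0$. Hence $v(\ref{eq:DK})=0$. \hfill$\triangleleft$
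\end{example}

\begin{example}\label{ex:infinite}
Let the variable $x$ range over $\R^{(\N)}$, and minimize $\sum_ix_i$ subject to $A(x)=(x,-x)\ge0$ in $Y=\R^\N\times\R^\N\cong\R^\N$. The only feasible point is $0$. The dual equations are $T(A(e^i))=1$ for all $i\in\N$. A positive real functional on $Y$ has finite support by \cite[Lemma~2.1]{bmr}, so it cannot satisfy them.

Let $K=\R((t^\Q))$. Choose any linear functional $\theta$ on $\R^\N$ with $\theta(e^i)=1$ for all $i$, and put
\[
T(y,z)=\sum_{i\in\N}\big(y(i)+z(i)\big)\,t^{-1/i}+\theta(y).
\]
The exponents $-1<-\frac12<\dots<0$ are well ordered, so this is an element of $K$. If $(y,z)\ge0$ is nonzero, then the leading coefficient is one of the numbers $y(i)+z(i)$ and is positive. Thus $T$ is positive. Since $T(A(e^i))=1$ for all $i$, the $K$-valued dual is feasible and has value $0$. \hfill$\triangleleft$
\end{example}

\begin{thebibliography}{99}

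\bibitem{ab}
C.~D. Aliprantis and O.~Burkinshaw.
\newblock {\em Positive Operators}.
\newblock Springer, 2006.

\bibitem{anderson-nash}
E.~J. Anderson and P.~Nash.
\newblock {\em Linear Programming in Infinite-Dimensional Spaces}.
\newblock Wiley, 1987.

\bibitem{bartl}
D.~Bartl.
\newblock Farkas' lemma, other theorems of the alternative, and linear programming in infinite-dimensional spaces: a purely linear-algebraic approach.
\newblock {\em Linear and Multilinear Algebra}, 55:327--353, 2007.

\bibitem{bmr}
A.~Basu, K.~Martin, and C.~T. Ryan.
\newblock On the sufficiency of finite support duals in semi-infinite linear programming.
\newblock {\em Operations Research Letters}, 42:16--20, 2014. arXiv:1304.3832.

\bibitem{bmr2}
A.~Basu, K.~Martin, and C.~T. Ryan.
\newblock Strong duality and sensitivity analysis in semi-infinite linear programming.
\newblock {\em Mathematical Programming}, 161:451--485, 2017. arXiv:1510.07531.

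\bibitem{blass}
A.~Blass.
\newblock Combinatorial cardinal characteristics of the continuum.
\newblock In {\em Handbook of Set Theory}, pages 395--489. Springer, 2010.

\bibitem{dw}
H.~G. Dales and W.~H. Woodin.
\newblock {\em Super-Real Fields: Totally Ordered Fields with Additional Structure}.
\newblock Oxford University Press, 1996.

\bibitem{vdde}
L.~van den Dries and P.~Ehrlich.
\newblock Fields of surreal numbers and exponentiation.
\newblock {\em Fundamenta Mathematicae}, 167:173--188, 2001.

\bibitem{duffin}
R.~J. Duffin.
\newblock Infinite programs.
\newblock In {\em Linear Inequalities and Related Systems}, pages 157--170. Princeton University Press, 1956.

\bibitem{egh}
P.~Erd\H{o}s, L.~Gillman, and M.~Henriksen.
\newblock An isomorphism theorem for real-closed fields.
\newblock {\em Annals of Mathematics}, 61:542--554, 1955.

\bibitem{gonshor}
H.~Gonshor.
\newblock {\em An Introduction to the Theory of Surreal Numbers}.
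\newblock Cambridge University Press, 1986.

\bibitem{hw}
M.~Hausner and J.~G. Wendel.
\newblock Ordered vector spaces.
\newblock {\em Proceedings of the American Mathematical Society}, 3:977--982, 1952.

\bibitem{jk}
R.~G. Jeroslow and K.~O. Kortanek.
\newblock On semi-infinite systems of linear inequalities.
\newblock {\em Israel Journal of Mathematics}, 10:252--259, 1971.

\bibitem{kortanek}
K.~O. Kortanek.
\newblock Constructing a perfect duality in infinite programming.
\newblock {\em Applied Mathematics and Optimization}, 3:357--372, 1977.

\bibitem{ks}
K.~O. Kortanek and H.~M. Strojwas.
\newblock On constraint sets of infinite linear programs over ordered fields.
\newblock {\em Mathematical Programming}, 33:146--161, 1985.

\bibitem{mn}
P.~Meyer-Nieberg.
\newblock {\em Banach Lattices}.
\newblock Springer, 1991.

\end{thebibliography}

\appendix

\section{Details on Example~\ref{ex:surreal}}\label{ap:surreal}

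\noindent We record the known properties of $\No$ used in the example. A surreal number is a sequence of signs indexed by an ordinal, called its length or birthday. Two such sequences are compared lexicographically after padding with zeros, where $-<0<+$. The numbers of length less than $\lambda$ form a subfield whenever $\lambda$ is an $\varepsilon$-number \cite{vdde}, and $\omega_1$ is an $\varepsilon$-number. Real numbers have length at most $\omega$, so $\R\subseteq\No$.

Suppose that $\mathcal A<\mathcal B$ are sets of surreal numbers whose members all have length less than $\lambda$. Then some surreal number of length at most $\lambda$ lies strictly between them \cite[Chapter~2]{gonshor}. Since countably many countable ordinals have a countable upper bound, $\No$ has countable interpolation.

Finally, suppose that $\No$ has a strictly increasing sequence of length $\omega_2$. There are only $\aleph_1$ possible lengths, so uncountably many terms have the same countable length $\lambda$. This gives a strictly increasing sequence $(z_\xi)_{\xi<\omega_1}$ in the lexicographic power $\{-,+\}^\lambda$. We show by induction on $\beta<\lambda$ that coordinate $\beta$ of $z_\xi$ is eventually constant. The earlier coordinates are countable in number, so they are all constant beyond some countable $\xi$. From there on, coordinate $\beta$ is nondecreasing and changes at most once. Since $\lambda$ is countable, the sequence $(z_\xi)$ is itself eventually constant, which is a contradiction.

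\end{document}
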